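# AN ELEMENTARY EFFICIENCY PROOF FOR THE RARE-EVENT SIMULATION OF EXPONENTIAL INTEGRALS OF SMOOTH GAUSSIAN FIELDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liu and Xu proposed a lattice importance sampling estimator for the tail of the exponential integral of a smooth homogeneous Gaussian field whose covariance is non-increasing along rays. They proved that its relative bias is small and that it is weakly efficient. We reprove both results under the same conditions, using Hölder's inequality and one-dimensional Gaussian computations. The proof needs no tail asymptotics, no density estimate, and no bound on the supremum of a field.

## 1 INTRODUCTION

Let $f$ be a centered homogeneous Gaussian field on $R^d$ with unit variance, let $\mu$ be a deterministic function, and let $\sigma>0$. Fix a compact set $T\subset R^d$ with Lebesgue measure $mes(T)>0$. For Borel sets $S\subset T$, put

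$$I(S)=\int_S e^{\sigma f(t)+\mu(t)}\,dt .$$

The quantity to be computed is

$$w(b)=P\big(I(T)>e^b\big).$$

Liu and Xu (2012a) estimate $w(b)$ by importance sampling on a lattice. For smooth fields satisfying Conditions C1–C4 below, their Theorems 3 and 4 control the bias and the variance relative to $w(b)$. Their proof imports three substantial results:

- the Borell–TIS inequality;
- the exact asymptotics of $w$ (Liu 2012; Liu and Xu 2012b);
- the exact asymptotics of the density of $\log I(T)$ (Liu and Xu 2013).

Later, Liu and Xu (2014b) approximated the conditional law of a smooth field given the rare event, and obtained a different estimator that runs in polynomial time. Liu and Xu (2014a) gave a bias and variance analysis for Hölder continuous fields. As we recall it, that analysis rests on the general density bound of Liu and Xu (2013) and on Gaussian supremum estimates; we were unable to consult its full text.

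Here we replace the imported results by two applications of Hölder's inequality. The first, on the probability space, shows that $\sqrt{-2\log w}$ is Lipschitz. Its underlying lemma does the work of both asymptotic results. The second, on $T$, compares the integral with its Riemann sum using only the marginal law of the field's increment at each point. It does the work of the Borell–TIS inequality.

The outer plan is that of Liu and Xu (2012a): treat discretization as a small change of threshold, and bound the likelihood ratio deterministically on the rare event. Combining a Gaussian shift with Hölder's inequality is the standard proof of the Gaussian case of the Harnack inequality of Wang (1997); see Gordina (2016). Kuelbs and Li (1998) give the sharp shift inequality. The moment bound in (9) is also standard; see Proposition 2.13 of López-Mimbela and Pérez-Suárez (2023). Our contribution is to show that these devices, together with the comparison in Lemma 6, suffice. Everything needed is proved below.

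Section 2 describes the estimator and states the theorems, and Section 3 proves them. The estimator is unchanged, so we refer to Liu and Xu (2012a) for numerical results.

## 2 MAIN RESULTS

### 2.1 Efficiency Criteria

Because $w(b)\to0$, errors are measured relative to $w(b)$. An estimator $L_b$ has relative bias $|EL_b-w(b)|/w(b)$. The second-moment requirement for *weak efficiency* (Asmussen and Glynn 2007) is that $EL_b^2/w^{2-\varepsilon'}(b)\to0$ for every $\varepsilon'>0$. Suppose this holds and the relative bias is at most half the prescribed relative accuracy. By Chebyshev's inequality, averaging $O(w^{-\varepsilon'}(b))$ independent copies then attains that accuracy with any fixed confidence.

### 2.2 The Change of Measure

Write $C(t)=Cov(f(s+t),f(s))$. The conditions of Liu and Xu (2012a) are the following.

- **C1** The field $f$ is homogeneous and centered, with unit variance and almost surely three times differentiable paths.
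- **C2** At the origin, the Hessian of $C$ equals minus the identity matrix.
- **C3** The map $\lambda\mapsto C(\lambda t)$ is non-increasing on $[0,\infty)$ for every $t\in R^d$.
- **C4** The function $\mu$ is three times differentiable. Unless it is constant, its maximum over $T$ is not attained on the boundary.

They also assume that $T$ has a piecewise smooth boundary, which we do not need. The algorithm evaluates $f$ and $\mu$ at points slightly outside $T$, and we regard both as defined on $R^d$.

Let $u$ be the larger root of

$$\Big(\frac{2\pi}{\sigma u}\Big)^{d/2}e^{\sigma u}=e^b. \tag{1}$$

A root exists for all large $b$, and $u/b\to1/\sigma$. Statements involving $u$ are understood for those $b$ at which it exists. The change of measure picks a location $t$ uniformly and raises the mean of $f(t)$ to $u-\mu(t)/\sigma$, keeping the conditional law of the rest of the field.

### 2.3 The Algorithm

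For an integer $N\ge1$ and $t\in N^{-1}\mathbb Z^d$, let

$$T_N(t)=T\cap\prod_{j=1}^d\,(t^j-1/N,\ t^j].$$

Let $t_1,\dots,t_M$ be the lattice points for which this cell is nonempty. These cells partition $T$, and $M=O(N^d)$. Define

$$I_M(T)=\sum_{i=1}^M mes(T_N(t_i))\,e^{\sigma f(t_i)+\mu(t_i)},\qquad w_M(b)=P\big(I_M(T)>e^b\big),$$

and put $u_i=u-\mu(t_i)/\sigma$. The algorithm of Liu and Xu (2012a) has three steps.

1. Draw $\iota$ uniformly from $\{1,\dots,M\}$, and draw $f(t_\iota)$ from $N(u_\iota,1)$.
2. Draw the remaining $f(t_i)$ from their conditional law under $P$ given $f(t_\iota)$.
3. Return $\tilde L_b=R^{-1}\,1_{\{I_M(T)>e^b\}}$, where

$$R=\frac1M\sum_{i=1}^M e^{u_if(t_i)-u_i^2/2}. \tag{2}$$

The sampling law $Q_M$ has density $R$ with respect to the original law of $(f(t_1),\dots,f(t_M))$. Hence $E^{Q_M}\tilde L_b=w_M(b)$.

**Theorem 1** Under C1–C4, there is a constant $\kappa$ such that, for all $b\ge1$ and $\varepsilon\in(0,1)$,

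$$N\ge\kappa\,\varepsilon^{-1}b\Big(b+\sqrt{\log(1/\varepsilon)}\Big)\quad\Longrightarrow\quad\frac{|w_M(b)-w(b)|}{w(b)}<\varepsilon. \tag{3}$$

In particular, for each $\varepsilon_0>0$ there is a constant $\kappa_0$ such that the same conclusion holds whenever $b>1$, $\varepsilon\in(0,1)$ and $N>\kappa_0\varepsilon^{-1-\varepsilon_0}u^{2+\varepsilon_0}$.

**Theorem 2** Under C1–C4, for every $\varepsilon'>0$,

$$\lim_{b\to\infty}\ \sup_{N\ge1}\ \frac{E^{Q_M}\tilde L_b^2}{w^{2-\varepsilon'}(b)}=0.$$

The second assertion of Theorem 1 is Theorem 3 of Liu and Xu (2012a). Theorem 2 contains their Theorem 4.

**Remark 3** Besides homogeneity, unit variance and path continuity, the proof uses only three facts: $C\ge0$, $1-C(t)=O(|t|^2)$, and $\mu$ is Lipschitz on bounded sets. The first follows from C3. The argument depends on it, so we make no claim for general covariances that change sign.

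## 3 PROOF OF THEOREMS 1 AND 2

The letter $K$ denotes a positive constant that may change from line to line. It depends only on $T$, $C$, $\mu$ and $\sigma$, as do the fixed constants $K_1,K_2,K_3$. For $S\subset T$ of positive measure, put

$$w_S(x)=P\big(I(S)>e^x\big),\qquad \psi_S(x)=\sqrt{-2\log w_S(x)}.$$

The first lemma limits how fast these tails can fall.

**Lemma 4** Let $\xi$ be a finite linear combination of values of $f$, with variance one. Suppose that $h(t)=E[\xi f(t)]\ge c>0$ on $S$. Then $\psi_S$ is finite, and for all $x\in R$ and $\delta>0$,

$$0\le\psi_S(x+\delta)-\psi_S(x)\le\frac{\delta}{\sigma c}.$$

*Proof.* The first inequality is monotonicity of $w_S$. Put $a=\delta/(\sigma c)$. Replacing $f$ by $f+ah$ multiplies $I(S)$ by at least $e^\delta$.

The field $f-\xi h$ is uncorrelated with $\xi$, hence independent of it, and $f+ah=(f-\xi h)+(\xi+a)h$. Thus $f+ah$ has the law that $f$ has under $e^{a\xi-a^2/2}\,dP$. For every $p>1$, Hölder's inequality gives

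$$w_S(x)\le E\Big[e^{a\xi-a^2/2};\ I(S)>e^{x+\delta}\Big]\le e^{(p-1)a^2/2}\,w_S(x+\delta)^{1-1/p}. \tag{4}$$

Since $I(S)>0$, we have $w_S(x)>0$ for all sufficiently negative $x$. By (4), $w_S$ is positive everywhere.

Let $s=\psi_S(x+\delta)$. If $s\le a$, there is nothing to prove. Otherwise take $p=s/a$. The right side of (4) then equals $e^{-(s-a)^2/2}$, so $\psi_S(x)\ge s-a$. ∎

Applying this lemma to $T$ and to a small piece of $T$ gives all that we need to know about $w$.

**Lemma 5** There is $K_1\ge1$ such that, for $b\ge1$ and $|y|\le1$,

$$w(b)\ge e^{-K_1b^2},\qquad |\log w(b+y)-\log w(b)|\le K_1b|y|. \tag{5}$$

Moreover,

$$\liminf_{b\to\infty}\,b^{-2}\log w(b)\ge-\frac1{2\sigma^2}. \tag{6}$$

*Proof.* First, $C\ge0$. Indeed, if $C(t)=-\eta<0$, then C3 gives $C(jt)\le-\eta$ for all integers $j\ge1$. The variance of $\sum_{j=1}^nf(jt)$ would then be at most $n-n(n-1)\eta$, which is negative for large $n$.

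Fix $c\in(0,1)$. By compactness, finitely many sets

$$S_j=\{t\in T:\ C(t-s_j)>c\},\qquad s_j\in T,$$

cover $T$. Since $C\ge0$, the sum $\sum_jf(s_j)$ has covariance at least $c$ with every $f(t)$, $t\in T$. Normalize this sum and apply Lemma 4 with $S=T$. It follows that $\psi_T$ is finite and Lipschitz, so $\psi_T\le Kb$ on $[0,b+1]$ for $b\ge1$. As $\log w=-\psi_T^2/2$, this proves (5).

Some $S_j$ has positive measure. Lemma 4 with $S=S_j$ and $\xi=f(s_j)$ gives

$$\psi_T(b)\le\psi_{S_j}(b)\le\psi_{S_j}(0)+\frac{b}{\sigma c}.$$

Letting $b\to\infty$ and then $c\uparrow1$ proves (6). ∎

The last lemma shows that discretization amounts to a small change of threshold.

**Lemma 6** There is $K_2$ such that, for all $N\ge1$, $p\ge1$ and $x\ge0$, with $\delta=K_2p/N$,

$$w_M(x+\delta)\le w(x)+e^{-p^2},\qquad w(x+\delta)\le w_M(x)+e^{-p^2}. \tag{7}$$

*Proof.* Let $Y=\sigma f+\mu$, and let $Y_N(t)=Y(t_i)$ for $t\in T_N(t_i)$. Write $J(V)=\int_Te^{V(t)}dt$, so that $J(Y)=I(T)$ and $J(Y_N)=I_M(T)$. Let $(U,V)$ be either $(Y,Y_N)$ or $(Y_N,Y)$, and magnify their difference by setting

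$$Z=U+N(V-U).$$

Then $V=(1-1/N)U+Z/N$, and Hölder's inequality gives

$$J(V)\le J(U)^{1-1/N}\,J(Z)^{1/N}. \tag{8}$$

We have $|t-t_i|\le\sqrt d/N$ on $T_N(t_i)$. By C4, $\mu$ is Lipschitz on bounded sets. By C2 and $|C|\le1$,

$$E(f(s)-f(t))^2=2(1-C(s-t))\le K|s-t|^2.$$

Hence the mean and variance of the normal variable $Z(t)$ are bounded uniformly in $t\in T$ and $N$. Hölder's inequality and the normal moment generating function give, for $p\ge1$,

$$EJ(Z)^p\le mes(T)^{p-1}\int_TEe^{pZ(t)}\,dt\le e^{Kp^2}. \tag{9}$$

Take $K_2=K+1$, with $K$ as in (9). By Markov's inequality, $J(Z)\le e^{K_2p}$ outside an event of probability at most $e^{-p^2}$. Outside that event, (8) and $x\ge0$ show that $J(U)\le e^x$ implies $J(V)\le e^{x+\delta}$. The two choices of $(U,V)$ give the two inequalities in (7). ∎

### 3.1 Proof of Theorem 1

Take

$$p=\sqrt{K_1b^2+\log(2/\varepsilon)},\qquad \delta=K_2p/N.$$

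Then $p\ge1$, and $e^{-p^2}\le\varepsilon w(b)/2$ by (5). Also $p\le K\big(b+\sqrt{\log(1/\varepsilon)}\big)$. So for a large enough constant $\kappa$, the hypothesis of (3) gives $K_1b\delta\le\varepsilon/4$, and in particular $\delta\le1\le b$.

Apply the first inequality of (7) at $x=b-\delta$ and the second at $x=b$:

$$w(b+\delta)-e^{-p^2}\le w_M(b)\le w(b-\delta)+e^{-p^2}.$$

Dividing by $w(b)$ and using (5), we obtain

$$1-\varepsilon<e^{-\varepsilon/4}-\frac\varepsilon2\le\frac{w_M(b)}{w(b)}\le e^{\varepsilon/4}+\frac\varepsilon2<1+\varepsilon.$$

This proves (3).

It remains to express the condition in terms of $u$. The left side of (1) is smallest at $\sigma u=d/2$, so the larger root satisfies $\sigma u\ge d/2$. Therefore

$$1<b=\sigma u+\frac d2\log\frac{2\pi}{\sigma u}\le\sigma u+\frac d2\log(4\pi)\le4\sigma u.$$

Thus $b=O(u)$ and $u$ is bounded away from zero. Since $1+\sqrt{\log(1/\varepsilon)}=O(\varepsilon^{-\varepsilon_0})$ on $(0,1)$, the condition $N>\kappa_0\varepsilon^{-1-\varepsilon_0}u^{2+\varepsilon_0}$ implies the hypothesis of (3) once $\kappa_0$ is large enough. ∎

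### 3.2 Proof of Theorem 2

Each cell has measure at most $N^{-d}\le K/M$, and the values $\mu(t_i)$ are uniformly bounded. Hence

$$I_M(T)\le\frac{K_3}M\sum_{i=1}^Me^{\sigma f(t_i)}.$$

Define $\ell$ by $2K_3e^{\sigma\ell}=e^b$. As $b\to\infty$, both $\ell$ and $u_i$ equal $b/\sigma+o(b)$, uniformly in $i$ and $N$. In particular, all $u_i\ge\sigma$ for large $b$. Then $e^{u_iy}\ge e^{\sigma y}-1$ for every real $y$, as one sees by treating $y\ge0$ and $y<0$ separately. On $\{I_M(T)>e^b\}$, it follows that

$$\frac1M\sum_{i=1}^Me^{u_i(f(t_i)-\ell)}\ge\frac1M\sum_{i=1}^Me^{\sigma(f(t_i)-\ell)}-1>1.$$

Completing the square in (2), we find that on this event

$$R=\frac1M\sum_{i=1}^Me^{u_i(f(t_i)-\ell)}\,e^{\ell^2/2-(u_i-\ell)^2/2}\ge\exp\Big\{\frac{b^2}{2\sigma^2}-o(b^2)\Big\}.$$

Consequently $\tilde L_b^2\le\exp\{-b^2/\sigma^2+o(b^2)\}$ for every sample, where the $o(b^2)$ term is deterministic and uniform in $N$.

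Since $w\le1$, it suffices to consider $\varepsilon'<2$. By (6),

$$\sup_{N\ge1}\frac{E^{Q_M}\tilde L_b^2}{w^{2-\varepsilon'}(b)}\le\exp\Big\{-\frac{\varepsilon'b^2}{2\sigma^2}+o(b^2)\Big\}\longrightarrow0.\qquad ∎$$

## REFERENCES

Asmussen, S., and P. Glynn. 2007. *Stochastic Simulation: Algorithms and Analysis*. New York: Springer.

Gordina, M. 2016. "An Application of a Functional Inequality to Quasi-Invariance in Infinite Dimensions". arXiv:1602.01293.

Kuelbs, J., and W. V. Li. 1998. "Some Shift Inequalities for Gaussian Measures". In *High Dimensional Probability*, Progress in Probability 43, 233–243. Basel: Birkhäuser.

Liu, J. 2012. "Tail Approximations of Integrals of Gaussian Random Fields". *Annals of Probability* 40 (3): 1069–1104.

Liu, J., and G. Xu. 2012a. "Rare-Event Simulations for Exponential Integrals of Smooth Gaussian Processes". In *Proceedings of the 2012 Winter Simulation Conference*, edited by C. Laroque, J. Himmelspach, R. Pasupathy, O. Rose, and A. M. Uhrmacher. IEEE.

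Liu, J., and G. Xu. 2012b. "Some Asymptotic Results of Gaussian Random Fields with Varying Mean Functions and the Associated Processes". *Annals of Statistics* 40: 262–293.

Liu, J., and G. Xu. 2013. "On the Density Functions of Integrals of Gaussian Random Fields". *Advances in Applied Probability* 45 (2): 398–424.

Liu, J., and G. Xu. 2014a. "Efficient Simulations for the Exponential Integrals of Hölder Continuous Gaussian Random Fields". *ACM Transactions on Modeling and Computer Simulation* 24 (2). doi:10.1145/2567892.

Liu, J., and G. Xu. 2014b. "On the Conditional Distributions and the Efficient Simulations of Exponential Integrals of Gaussian Random Fields". *Annals of Applied Probability* 24 (4): 1691–1738.

López-Mimbela, J. A., and G. Pérez-Suárez. 2023. "Estimates for Exponential Functionals of Continuous Gaussian Processes with Emphasis on Fractional Brownian Motion". arXiv:2301.05791.

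Wang, F.-Y. 1997. "Logarithmic Sobolev Inequalities on Noncompact Riemannian Manifolds". *Probability Theory and Related Fields* 109: 417–424.
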